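# Convexity and the stability of measures of statistical association

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of statistical association should increase with information, vanish only under independence, and be maximal only under deterministic dependence. Borgonovo, Figalli, Ghosal, Plischke and Savaré (2025) characterize these properties through convexity, for measures that average a separation between marginal and conditional laws. We extend their characterization beyond that class and determine when it is stable. We fix the law of the response and consider law-invariant measures that vanish on constant predictors and ignore independent noise. A lower semicontinuous measure is monotone if and only if it is invariant under recoding and convex along reflections. For every monotone measure, two explicit families of predictors decide the other two properties and give sharp quantitative bounds. For lower semicontinuous monotone measures, zero-independence is always stable, but max-functionality need not be. For convex separations with finite maximum, its stability is equivalent to uniform strict convexity on Dirac masses, and it is automatic if and only if the response is discrete. We then identify all limits of predictors whose association tends to the maximum of a max-functional measure. For an atomless response and a convex separation, the limiting conditional laws are singular to the marginal law. For an atomless response and general lower semicontinuous monotone measures, the limit can be any dependence that is nowhere independent, including a Gaussian one with arbitrarily small nonzero correlation.

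**Keywords:** convexity, max-functionality, optimal transport, stability, statistical association

## 1 Introduction

Measures of statistical association are used to rank predictors and to judge how closely they determine a response. Their study goes back to the postulates of Rényi (1959), and has been revived by the coefficients of Chatterjee (2021) and Wiesel (2022). Four properties of a measure $\tau(Y,X)$ recur in this literature.

(i) *Zero-independence*: the measure vanishes exactly when $Y$ and $X$ are independent.

(ii) *Max-functionality*: it takes its maximal value exactly when $Y$ is a function of $X$.

(iii) *Information monotonicity*: replacing $X$ by a function of $X$ cannot increase it.

(iv) *Lower semicontinuity*: if $(Y,X_n)$ converges in law to $(Y,X)$, then $\tau(Y,X)\le\liminf_n\tau(Y,X_n)$.

Borgonovo et al. (2025) explain these properties for the *expected separations* $\xi^\zeta(Y,X)=\mathbb E[\zeta(\mathbb P_Y,\mathbb P_{Y|X})]$. Under a regularity condition, (iii) is equivalent to convexity of $\zeta$ in its second argument. For convex $\zeta$, (i) is equivalent to strict mid-point convexity at $\mathbb P_Y$, and (ii) to strict convexity on Dirac masses (their Theorems 2.6, 2.9 and 2.12). They leave open the corresponding question for measures constructed in other ways.

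Later work treats particular families. Ansari and Fuchs (2025) introduce an order for real responses that many known coefficients respect. Siburg (2026) characterizes (i) and (ii) for spectral measures of copulas and proves sharp inequalities between them. Ansari and Wiesel (2026) establish continuity of several coefficients under convergence of the conditional laws. For finite experiments and differentiable measures, Cheng and Kim (2026) give a first-order criterion for monotonicity.

These results leave a basic question. Properties (i) and (ii) concern two exact values. What do they imply when the measure is only close to one of them? It is known that (i) and (ii) exclude continuity under convergence of joint laws (Bücher & Dette, 2024). That obstruction comes from predictors that do determine $Y$. We ask whether a measure can approach its maximum along predictors that stay noisy.

We first remove the restriction to expected separations, keeping only the conventions of Definition 2.1. For lower semicontinuous measures, monotonicity is equivalent to invariance under recoding together with convexity along reflections (Theorem 2.2). For expected separations, the regularity condition can be dropped (Proposition 2.3). For every monotone measure, we reduce (i) and (ii), and their sharp quantitative forms, to two families of predictors (Theorem 2.5). The two strictness theorems of Borgonovo et al. (2025) are special cases.

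We then turn to stability. Under (iii) and (iv), zero-independence is always stable. For convex $\zeta$ with finite maximum, max-functionality is stable if and only if strict convexity on Dirac masses holds uniformly (Theorem 2.7). Our main result, Theorem 2.9, determines exactly what (ii) implies in the limit. It does so for convex expected separations and any response, and for all measures satisfying (iii) and (iv) when the response is atomless. The two answers are very different. To our knowledge, neither was known. Section 3 gives an explicit unstable measure, and the Appendix contains the proofs.

## 2 Convexity, extremal predictors and stability

Section 2.1 treats monotonicity, Section 2.2 the two extreme values, and Section 2.3 their stability. Section 2.4 applies the results to specific measures.

### 2.1 Convexity and information monotonicity

The response $Y$ takes values in a Polish space $\mathsf Y$. Its law $\nu$ is fixed and is not a Dirac mass, and we may assume $\mathsf Y=\operatorname{supp}\nu$. We fix a compatible metric $d\le1$. The associated 1-Wasserstein distance $W$ metrizes the weak topology of $\mathscr P(\mathsf Y)$. We write $\rho(f)=\int f\,d\rho$.

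A *predictor* is a random variable $X$ with values in any Polish space. The probability space is enlarged whenever needed. We denote by $\nu_X$ the conditional law of $Y$ given $X$. It is a random element of $\mathscr P(\mathsf Y)$, with law $\Lambda_X$.

**Definition 2.1** A *measure of association* assigns to each predictor a value $\tau(Y,X)\in(-\infty,\infty]$ that depends only on the joint law, is zero for constant $X$, and is unchanged when a variable independent of $(Y,X)$ is appended to $X$. We set $\mathbb M=\tau(Y,Y)$. *Max-functionality* means that $\mathbb M<\infty$ and that $\tau(Y,X)=\mathbb M$ exactly when $Y=g(X)$ a.s. for a Borel map $g$.

Since $\nu$ is fixed, we regard a *separation measurement* as a lower semicontinuous function $\zeta:\mathscr P(\mathsf Y)\to(-\infty,\infty]$ with $\zeta(\nu)=0$. Its expected separation is $\xi^\zeta(Y,X)=\mathbb E[\zeta(\nu_X)]$.

A *recoding* of $X$ is its image under an injective Borel map. A *reflection* is a Borel involution $\sigma$ that preserves the law of $X$. Let $P$ and $P^\sigma$ be the laws of $(Y,X)$ and $(Y,\sigma(X))$. We call $\tau$ *convex along reflections* if, for all such $P$ and $\sigma$,

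$$\tau\big(\tfrac12P+\tfrac12P^\sigma\big)\le\tfrac12\tau(P)+\tfrac12\tau(P^\sigma).$$

**Theorem 2.2 (Monotonicity and convexity).** For a lower semicontinuous measure of association $\tau$, the following are equivalent.

1. $\tau$ is information monotone.
2. $\tau$ is invariant under recodings and convex along reflections.
3. There are real numbers $a_{kj}$ and bounded continuous convex separation measurements $\zeta_{kj}$ such that
$$\tau=\sup_{k\in\mathbb N}\ \min_{1\le j\le m_k}\big(a_{kj}+\xi^{\zeta_{kj}}\big).$$

Consider the construction $\tau=D(\mathbb P_{YX},\mathbb P_Y\otimes\mathbb P_X)$ singled out in the conclusions of Borgonovo et al. (2025). A reflection changes neither marginal. Hence, if $D$ is convex in its first argument and $\tau$ is a lower semicontinuous measure of association, then $\tau$ is monotone exactly when it is invariant under recodings.

Both characterizations have counterparts for functionals of a real random variable. The averaging behind item 2 is familiar from law-invariant convex functionals (see Bellini et al., 2021). Item 3 parallels a representation of risk measures by Mao and Wang (2020).

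For expected separations, no additional regularity is needed.

**Proposition 2.3** Let $\zeta$ be a separation measurement such that $\xi^\zeta$ is defined for every predictor. Then $\xi^\zeta$ is information monotone if and only if $\xi^\zeta=\xi^{\bar\zeta}$ for a convex separation measurement $\bar\zeta$.

### 2.2 Extremal predictors and sharp bounds

Two families of predictors take over the roles of the two strictness conditions.

**Definition 2.4** Let $\eta$ be a signed measure with $\eta(\mathsf Y)=0$ and $-\nu\le\eta\le\nu$. The *bit* $B_\eta$ is a fair sign whose two conditional laws are $\nu\pm\eta$. Let $\gamma$ be a symmetric coupling of $\nu$ with itself, and let $(Y,Y')\sim\gamma$. The *pair predictor* is $X_\gamma=\frac12\delta_Y+\frac12\delta_{Y'}$.

A pair predictor narrows $Y$ down to two equally likely values. Signals with two-point conditional laws play a similar extremal role in information design (Kolotilin et al., 2025).

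To quantify the distance from independence, fix a nonempty class $\mathcal D$ of $\nu$-integrable functions and set

$$\alpha(Y,X)=\sup_{f\in\mathcal D}\min_{m\in\mathbb R}\mathbb E|\nu_X(f)-m|,\qquad\|\eta\|=\sup_{f\in\mathcal D}|\eta(f)|.$$

To quantify noise, fix a symmetric Borel loss $\ell\ge0$ that vanishes on the diagonal, and set

$$\beta_\ell(Y,X)=\sup\{\mathbb E\,\ell(Y,Y'):(X,Y')\sim(X,Y)\},\qquad R_\ell(Y,X)=\inf_g\mathbb E\,\ell(Y,g(X)).$$

Thus $R_\ell$ is the optimal prediction error. For a pseudometric $\ell$ we have $R_\ell\le\beta_\ell\le2R_\ell$. For the absolute loss on the real line, $\beta_\ell=2R_\ell$ (Appendix A.1).

**Theorem 2.5 (Extremal predictors).** Let $\tau$ be an information monotone measure of association, and let $s\ge0$.

1. We have
$$\inf\{\tau(Y,X):\alpha(Y,X)>s\}=\inf\{\tau(Y,B_\eta):\|\eta\|>s\}.$$
Zero-independence holds if and only if $\tau(Y,B_\eta)>0$ for every $\eta\ne0$.
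2. We have
$$\sup\{\tau(Y,X):\beta_\ell(Y,X)>s\}=\sup\{\tau(Y,X_\gamma):\gamma(\ell)>s\}.$$
If $\mathbb M<\infty$, max-functionality holds if and only if $\tau(Y,X_\gamma)<\mathbb M$ for every $\gamma$ that is not concentrated on the diagonal.

For convex $\zeta$ with $\mathbb M<\infty$, define the *Dirac gap*

$$c(y,y')=\tfrac12\zeta(\delta_y)+\tfrac12\zeta(\delta_{y'})-\zeta\big(\tfrac12\delta_y+\tfrac12\delta_{y'}\big)\ge0.$$

We set $c=0$ where $\zeta(\delta_y)$ or $\zeta(\delta_{y'})$ is infinite, a set that no coupling charges. Then

$$\xi^\zeta(Y,B_\eta)=\tfrac12\zeta(\nu+\eta)+\tfrac12\zeta(\nu-\eta),\qquad\mathbb M-\xi^\zeta(Y,X_\gamma)=\gamma(c).\tag{1}$$

The criterion in item 1 is therefore strictness. By Kellerer's duality, the criterion in item 2 is strict convexity on Dirac masses (Appendix A.3). The proof also gives

$$\mathbb M-\xi^\zeta(Y,X)\ge\beta_c(Y,X),\tag{2}$$

with equality for every pair predictor. This is a general form of the bound of Hellman and Raviv (1970) between conditional entropy and error probability.

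### 2.3 Stability of the extreme values

**Definition 2.6** Zero-independence is *stable* if $\tau(Y,X_n)\to0$ implies $\mathbb E\,W(\nu_{X_n},\nu)\to0$. Max-functionality is *stable* if $\tau(Y,X_n)\to\mathbb M$ implies $R_d(Y,X_n)\to0$.

**Theorem 2.7 (Stability and uniform convexity).**

1. If a lower semicontinuous monotone measure satisfies zero-independence, then this property is stable.
2. Let $\zeta$ be a convex separation measurement with $\mathbb M<\infty$. Then $\xi^\zeta$ has stable max-functionality if and only if, for every $\varepsilon>0$, there is a Borel set $N$ with $\nu(N)<\varepsilon$ and
$$\inf\{c(y,y'):y,y'\notin N,\ d(y,y')\ge\varepsilon\}>0.\tag{3}$$

We call the condition in item 2 *uniform strict convexity on Dirac masses*. If $c$ is continuous, it follows from strict convexity on Dirac masses by taking $\mathsf Y\setminus N$ compact. Lower semicontinuity of $\zeta$ is not enough, and we now describe precisely what can go wrong.

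**Definition 2.8** A predictor $X$ is

- *asymptotically maximal* for $\tau$ if there are predictors $X_n$ with $\Lambda_{X_n}\to\Lambda_X$ weakly and $\tau(Y,X_n)\to\mathbb M$;
- *discriminating* if any two disjoint Borel sets $A,B$ of positive $\nu$-measure contain Borel subsets $A',B'$ of positive measure such that $\nu_X(A')\,\nu_X(B')=0$ a.s.;
- *nowhere independent* of $Y$ if there is no Borel set $K$ with $\nu(K)>0$ such that $X$ and $Y$ are independent conditionally on $\{Y\in K\}$.

The convergence in the first item is convergence in law of the conditional distributions, as in Ansari and Wiesel (2026). A discriminating predictor never leaves doubt between $Y\in A'$ and $Y\in B'$, although it may be far from determining $Y$.

**Theorem 2.9 (Limits of nearly maximal predictors).** Let $X$ be a predictor.

1. $X$ is asymptotically maximal for some $\xi^\zeta$, with $\zeta$ convex and $\xi^\zeta$ max-functional, if and only if $X$ is discriminating.
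2. Suppose that $\nu$ is atomless. Then $X$ is asymptotically maximal for some lower semicontinuous, monotone, max-functional measure if and only if $X$ is nowhere independent of $Y$.

In both cases, the measure can be chosen to satisfy zero-independence as well.

**Corollary 2.10**

1. Let $\nu$ be atomless, $\zeta$ convex and $\xi^\zeta$ max-functional. If $\xi^\zeta(Y,X_n)\to\mathbb M$, then every limit point of $\Lambda_{X_n}$ is concentrated on measures singular to $\nu$. Moreover, $\mathbb E\sup_A|\nu_{X_n}(A)-\nu(A)|\to1$, and the mutual information of $Y$ and $X_n$ tends to infinity.
2. Max-functionality is stable for every convex expected separation that has it if and only if $\nu$ is purely atomic.

Table 1 illustrates the gap between the two parts of Theorem 2.9. In its last row, the conditional laws of $X$ given $Y=y$ are all distinct, so $X$ is nowhere independent of $Y$. Thus properties (i)–(iv) allow a measure to tend to its maximum while the conditional laws approach those of a Gaussian pair with correlation $0.01$. A convex expected separation cannot behave in this way.

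**Table 1.** Whether a predictor can be asymptotically maximal for a max-functional measure, when $Y$ is standard normal

| Predictor $X$ | Convex $\zeta$ satisfying (3) | Convex $\zeta$ | Lower semicontinuous and monotone |
|---|---|---|---|
| Independent of $Y$ | no | no | no |
| Absolute value of $Y$ | no | yes | yes |
| Jointly Gaussian with $Y$, correlation in $(0,1)$ | no | no | yes |

### 2.4 Analysing specific measures

For real $Y$, write $R$ for $R_\ell(Y,X)$ with the absolute loss. The second measure below is the $L^1$ sensitivity measure of Ansari et al. (2026). It is not an expected separation, and it coincides with the rearranged Spearman correlation (Siburg, 2026, Theorem 3.1).

**Proposition 2.11**

1. Let $Y\in\mathbb R^k$ have a finite second moment, and let $\zeta$ be the squared Euclidean 2-Wasserstein distance from $\nu$. Then
$$c(y,y')=\min_m\mathbb E|\langle Y,y-y'\rangle-m|.$$
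For $k=1$ and $R_0=\min_m\mathbb E|Y-m|$, we have $\xi^\zeta/\mathbb M\le1-R_0R/\operatorname{Var}Y$, with equality for every pair predictor.
2. Let $Y$ be uniform on $[0,1]$, let $L_t=\nu_X([0,t])$, and let $L'_t$ be an independent copy of $L_t$. Then $\tau=3\int_0^1\mathbb E|L_t-L_t'|\,dt$ satisfies
$$\tau\le1-\tfrac32\lambda^2+\lambda^3,\qquad\lambda=1-\sqrt{1-4R}.$$
Equality is attained for every $R\in[0,\frac14]$.

The same method applies to Chatterjee's coefficient $\xi$ with $Y$ uniform and $\mathcal D=\{\mathbf 1_{[0,t]}\}$. Here $c=\frac32|y-y'|$, and $\xi(Y,B_\eta)=6\int_0^1H^2$, where $H(t)=\eta([0,t])$ is 1-Lipschitz and vanishes at both ends. Hence $4\alpha^3\le\xi\le1-3R$. We do not claim these two bounds as new. The first is of the kind proved by Siburg (2026, Theorem 5.1). The second also follows from the known identity $\xi=1-3\mathbb E|Y-Y'|$, with $Y'$ a conditionally independent copy.

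## 3 An application: a nearly maximal value without prediction

Let $Y$ be uniform on $[-1,1]$, and suppose that we learn only $|Y|$. This is the situation of Borgonovo et al. (2025, Section 3, Case 1). They observe that the total variation index is maximal, whereas the max-functional Wasserstein index equals $1/4$ and so detects the noise. The value $1/4$ is an equality case of Proposition 2.11. We show that max-functionality alone gives no such margin.

Let $a_n=2^{-n}$, and let $O_{n,y}$ be the set of points at Euclidean distance less than $a_n/8$ from $\{y,a_n-y\}$. Define

$$h(\rho)=\sup_{n\ge1}\ \sup_{y\in[-1,1]}(1-a_n)\,\rho(O_{n,y}).$$

This function is convex and lower semicontinuous, and $h(\delta_y)=1$. If distinct points $z,z'$ lie in the same $O_{n,y}$, then $|z-z'|<a_n/4$ or $|z+z'-a_n|<a_n/4$. This happens for only finitely many $n$, so $h(\frac12\delta_z+\frac12\delta_{z'})<1$. By Lemma A.1,

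$$\zeta(\rho)=\max\Big\{\frac{h(\rho)-h(\nu)}{1-h(\nu)},\ \tfrac12W(\rho,\nu)\Big\}\tag{4}$$

gives an expected separation with all of (i)–(iv) and $\mathbb M=1$.

Now take $X_n=|Y-a_n/2|$. Its conditional laws are carried by $\{Y,a_n-Y\}$, so $h(\nu_{X_n})\ge1-a_n$ and $\xi^\zeta(Y,X_n)\to1$. Yet the optimal absolute prediction error is $\frac12(1-a_n/2)^2$. It tends to $\frac12$, which is the error of the best constant prediction.

## 4 Conclusions

Convexity governs monotonicity beyond expected separations, once it is tested along reflections and lower semicontinuity is assumed. For monotone measures, bits and pair predictors determine both the equality cases and the sharp bounds.

The two extreme values behave differently. Under (iii) and (iv), zero-independence implies its own stable form, but max-functionality does not. For an atomless response, what survives in the limit is discrimination for convex expected separations, and only nowhere independence in general. When a value near the maximum is to be read as accurate prediction, the property to check for a convex separation is (3).

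Our results concern population quantities at a fixed law of the response. The unstable measures we construct serve to delimit the axioms, and are not proposed for practical use. Extending the second part of Theorem 2.9 to responses with atoms is left open.

## Appendix A: Proofs

### A.1 Preliminaries

Let $\mathscr E$ be the set of probability measures on $\mathscr P(\mathsf Y)$ with barycentre $\nu$. Each $\Lambda\in\mathscr E$ is of the form $\Lambda_X$: draw $X$ from $\Lambda$, and then $Y$ from $X$. We use the following facts.

**(F1)** The space $\mathscr E$ is compact and metrizable. It is closed, and tightness of $\nu$ with Markov's inequality shows that it is tight.

**(F2)** For bounded Borel $f_1,\dots,f_k$ and continuous $H$, the map $\Lambda\mapsto\int H(\rho(f_1),\dots,\rho(f_k))\,\Lambda(d\rho)$ is continuous on $\mathscr E$. This is clear for continuous $f_i$. The general case follows by approximation, because $\int|\rho(f)-\rho(g)|\,d\Lambda\le\|f-g\|_{L^1(\nu)}$ on $\mathscr E$.

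**(F3)** Let $\tau$ be monotone. If $Y$ and $Z$ are independent given $X$, then $(Y,Z)\sim(Y,g(X,U))$ with $U$ independent noise, so $\tau(Y,Z)\le\tau(Y,X)$. Consequently $0\le\tau\le\mathbb M$, with $\tau=\mathbb M$ when $Y$ is a function of $X$. Also $\tau(Y,X)=\tau(Y,\nu_X)=:\Phi(\Lambda_X)$.

The law of $(Y,\nu_X)$ depends continuously on $\Lambda_X$. Hence $\Phi$ is lower semicontinuous if $\tau$ is.

Finally, suppose that $\int\varphi\,d\Lambda\le\int\varphi\,d\Lambda'$ for all bounded continuous convex $\varphi$. Embed $\mathsf Y$ in the Hilbert cube. The dilation theorem for compact convex metrizable sets (Strassen, 1965) gives random measures $\rho\sim\Lambda$ and $\rho'\sim\Lambda'$ with $\mathbb E[\rho'\mid\rho]=\rho$. Drawing $Y$ from $\rho'$ shows that $\Phi(\Lambda)\le\Phi(\Lambda')$.

**(F4)** A convex separation measurement is a supremum of functions $\rho\mapsto\rho(f)+a$ with $f$ bounded and continuous. It is therefore bounded below and satisfies Jensen's inequality. Its expected separation is monotone and lower semicontinuous (Borgonovo et al., 2025, Theorems 2.5 and 2.14).

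**(F5)** For Borel $G\subset\mathsf Y^2$, the supremum of $\gamma(G)$ over the couplings of $\nu$ with itself equals

$$\inf\{\nu(A)+\nu(A'):G\subset(A\times\mathsf Y)\cup(\mathsf Y\times A')\}$$

(Kellerer, 1984). If this value is zero, the Borel–Cantelli lemma gives a cover with $A=A'$ null.

If $G$ is symmetric, we may symmetrize $\gamma$, restrict it to $G$, and put the missing mass on the diagonal. This gives a symmetric coupling $\gamma_G$, carried by $G$ and the diagonal, with $\gamma_G(G)\ge\gamma(G)$.

**(F6)** Let $\ell$ be a pseudometric and $Y'$ a conditionally independent copy of $Y$ given $X$. Then

$$R_\ell\le\mathbb E\,\ell(Y,Y')\le\beta_\ell\le2R_\ell.$$

For the first inequality, write $Y'=g(X,U)$ and condition on $U$. The last is the triangle inequality. On the line, the conditional quantiles at levels $U$ and $1-U$ lie on opposite sides of a conditional median. They attain $\beta_\ell=2R_\ell$ for the absolute loss.

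**(F7)** Let $\mathcal P$ be a finite partition of a set carrying $\rho$ and $\rho'$. Suppose that all cells outside a union $E$ of cells have diameter less than $\varepsilon$. Matching mass within cells gives

$$W(\rho,\rho')\le\sum_{P\in\mathcal P}|\rho(P)-\rho'(P)|+\varepsilon+\rho(E).$$

A sequence of *quantizations* $X^{(n)}$ records the cell of $X$ in nested finite partitions that generate the Borel sets. By martingale convergence, $\nu_{X^{(n)}}\to\nu_X$ a.s.

### A.2 Proofs for Section 2.1

*Proof of Theorem 2.2.* **1 ⇒ 2.** An injective Borel map has a Borel left inverse, which gives invariance. The law $\frac12P+\frac12P^\sigma$ arises by applying $\sigma$ to $X$ according to an independent coin. Now use (F3).

**2 ⇒ 1.** Two predictors that are a.s. functions of each other have the same association, since the pair they form is a.s. a recoding of each.

Let $Z=g(X)$, and let $U$ be independent and uniform. Code $(X,U)$ injectively by a real variable. Its conditional law given $Z$ is atomless. The conditional probability integral transform therefore gives a uniform variable $V$, independent of $Z$, such that $(Z,V)$ and $(X,U)$ are a.s. functions of each other. Hence $\tau(Y,(Z,V))=\tau(Y,X)$.

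Identify $V$ with its binary digits. Let $V_n$ be obtained by adding independent fair bits, modulo 2, to the first $n$ digits. Flipping the $n$th digit is a reflection of $(Z,V_{n-1})$, and the law of $(Y,Z,V_n)$ is the corresponding mid-point. By induction, $\tau(Y,(Z,V_n))\le\tau(Y,X)$. The sequence $V_n$ converges a.s. to a variable independent of $(Y,Z)$. Lower semicontinuity gives $\tau(Y,Z)\le\tau(Y,X)$.

**1 ⇒ 3.** Fix $\Lambda_0\in\mathscr E$ and $0<q<\Phi(\Lambda_0)$. The set $F=\{\Phi\le q\}$ is compact. By (F3), each $\Lambda\in F$ admits a bounded continuous convex $\varphi$ with $\int\varphi\,d\Lambda<\int\varphi\,d\Lambda_0$. After scaling, the difference exceeds $q$. By compactness, finitely many such functions $\varphi_j$ suffice for all of $F$. Set

$$\psi(\Lambda)=\min\Big\{q,\ \min_j\Big(q+\int\varphi_j\,d\Lambda-\int\varphi_j\,d\Lambda_0\Big)\Big\}.$$

Then $\psi<0\le\Phi$ on $F$, $\psi\le q<\Phi$ off $F$, and $\psi(\Lambda_0)=q$. Thus $\Phi$ is the supremum of the zero function and these continuous functions $\psi$. By the Lindelöf property, countably many suffice. Each has the required form.

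**3 ⇒ 1.** This follows from (F4). ∎

*Proof of Proposition 2.3.* Sufficiency is (F4). Suppose that $\xi^\zeta$ is monotone. Let $\mathscr Q$ be the set of conditional laws that occur with positive probability for some finite-valued predictor of finite association. It contains $\nu$.

Take $\rho_1,\rho_2\in\mathscr Q$ and $t\in(0,1)$. Choose between the two corresponding predictors by a recorded coin, and split their values using independent noise. We obtain a finite-valued predictor of finite association with two values whose conditional laws are $\rho_1,\rho_2$ and whose probabilities are $\varepsilon t,\varepsilon(1-t)$, for a small $\varepsilon$. Merge these two values. Monotonicity shows that $t\rho_1+(1-t)\rho_2\in\mathscr Q$ and that $\zeta$ is convex on $\mathscr Q$.

Extend $\zeta|_{\mathscr Q}$ by $+\infty$, and let $\bar\zeta$ be its lower semicontinuous envelope. Then $\bar\zeta$ is convex, $\bar\zeta\ge\zeta$, and $\bar\zeta=\zeta$ on $\mathscr Q$. The two expected separations thus agree on finite-valued predictors. For general $X$, Fatou's lemma and monotonicity give

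$$\xi^\zeta(Y,X)\le\xi^{\bar\zeta}(Y,X)\le\liminf_n\xi^{\bar\zeta}(Y,X^{(n)})=\liminf_n\xi^\zeta(Y,X^{(n)})\le\xi^\zeta(Y,X).\qquad∎$$

### A.3 Proofs of Theorems 2.5 and 2.7

*Proof of Theorem 2.5.* **Item 1.** Given $X$ and an integrable $f$, let $m$ be a median of $\nu_X(f)$. Let $B$ be the sign of $\nu_X(f)-m$, with ties randomized so that $B$ is fair. Then $B$ is the bit associated with $\eta(A)=\mathbb E[B\mathbf 1_A(Y)]$, and

$$\eta(f)=\mathbb E|\nu_X(f)-m|,\qquad\tau(Y,B_\eta)\le\tau(Y,X).$$

Since $\alpha(Y,B_\eta)=\|\eta\|$, the identity follows. If $X$ is not independent of $Y$, some bounded $f$ makes $\nu_X(f)$ nonconstant, and then $\eta\ne0$. Conversely, a bit with $\eta\ne0$ is not independent of $Y$. This proves the criterion.

**Item 2.** Let $(X,Y')\sim(X,Y)$. Swapping $Y$ and $Y'$ by an independent coin changes neither the law of $(X,Y)$ nor $\mathbb E\,\ell(Y,Y')$. We may therefore assume that $(X,Y,Y')\sim(X,Y',Y)$. Let $\gamma$ be the law of $(Y,Y')$. By this symmetry, the conditional law of $Y$ given $(X,X_\gamma)$ is $X_\gamma$ itself. By (F3),

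$$\tau(Y,X)\le\tau(Y,X_\gamma),\qquad\gamma(\ell)=\mathbb E\,\ell(Y,Y').\tag{5}$$

Given $X_\gamma=\frac12\delta_y+\frac12\delta_{y'}$, the conditional expected loss between two copies is at most $\ell(y,y')$, and the swap attains this value. Hence $\beta_\ell(Y,X_\gamma)=\gamma(\ell)$, and the identity follows.

If $Y$ is not a function of $X$, a conditionally independent copy gives a $\gamma$ that is not concentrated on the diagonal. Conversely, for such $\gamma$, $Y$ is not a function of $X_\gamma$. This proves the criterion. ∎

Inequality (2) follows from (1) and (5). Next, apply (F5) to $G=\{c=0,\ y\ne y'\}$. For convex $\zeta$ with $\mathbb M<\infty$, it shows that max-functionality is equivalent to the existence of a null set $N$ with

$$c(y,y')>0\quad\text{for all distinct }y,y'\notin N.\tag{6}$$

This recovers Theorem 2.12 of Borgonovo et al. (2025).

*Proof of Theorem 2.7.* **Item 1.** If $\Phi(\Lambda_{X_n})\to0$, every limit point $\Lambda$ has $\Phi(\Lambda)=0$, and so equals $\delta_\nu$. The claim follows from (F1).

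**Item 2.** Suppose that the infimum in (3) is at least $\delta>0$. For a conditionally independent copy $Y'$, (F6) and (2) give

$$R_d(Y,X)\le\mathbb E\,d(Y,Y')\le3\varepsilon+\delta^{-1}\big(\mathbb M-\xi^\zeta(Y,X)\big).$$

As $\varepsilon$ is arbitrary, stable max-functionality follows.

Conversely, suppose that the condition fails for some $\varepsilon$. Put $G_k=\{c<1/k,\ d\ge\varepsilon\}$. Every cover of $G_k$ as in (F5) has total mass at least $\varepsilon$, since otherwise $N=A\cup A'$ would satisfy (3). Hence there is a symmetric coupling $\gamma_k$, carried by $G_k$ and the diagonal, with $\gamma_k(G_k)\ge\varepsilon/2$. By (1) and (F6),

$$\mathbb M-\xi^\zeta(Y,X_{\gamma_k})\le1/k,\qquad R_d(Y,X_{\gamma_k})\ge\varepsilon^2/4.\qquad∎$$

### A.4 Proof of Theorem 2.9, item 1

Write $\pi_X=\mathbb E[\nu_X\otimes\nu_X]$ for the joint law of two conditionally independent copies of $Y$, and put $\pi=\pi_X$. The requirement in the definition of a discriminating predictor is $\pi(A'\times B')=0$.

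**Necessity.** Let $\Lambda_{X_n}\to\Lambda_X$ and $\xi^\zeta(Y,X_n)\to\mathbb M$. By (2), $\pi_{X_n}(c)\to0$. By (F2), $\pi_{X_n}(A'\times B')\to\pi(A'\times B')$ for all Borel rectangles.

Take disjoint $A,B$ of positive measure, and remove from them the null set in (6). By Lusin's theorem, shrink them to compact sets of positive measure on which $y\mapsto\zeta(\delta_y)$ is finite and continuous. Replace them by the supports of $\nu|_A$ and $\nu|_B$. Every nonempty relatively open subset of $A$ or $B$ now has positive measure.

On $A\times B$, the gap $c$ is strictly positive and upper semicontinuous. The closed sets $\{c\ge1/k\}$ therefore cover $A\times B$. By Baire's theorem, one of them contains a nonempty relatively open rectangle $A'\times B'$. Its sides have positive measure, and

$$\pi(A'\times B')=\lim_n\pi_{X_n}(A'\times B')\le k\lim_n\pi_{X_n}(c)=0.$$

For sufficiency we use the following lemma.

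**Lemma A.1** Let $h:\mathscr P(\mathsf Y)\to[0,1]$ be convex and lower semicontinuous. Suppose that, on a set $\mathsf Y_0$ of full measure, $h(\delta_y)=1$ and $h(\frac12\delta_y+\frac12\delta_{y'})<1$ for $y\ne y'$. Then (4) defines a convex separation measurement with $\mathbb M=1$, zero-independence and max-functionality. Moreover, $\mathbb E\,h(\nu_{X_n})\to1$ implies $\xi^\zeta(Y,X_n)\to1$.

*Proof.* The measure $\nu$ is the average of $\frac12\delta_y+\frac12\delta_{y'}$ under $\nu\otimes\nu$, which charges the complement of the diagonal. Jensen's inequality gives $h(\nu)<1$. The function $\zeta$ is convex and lower semicontinuous, takes values in $[0,1]$, and vanishes only at $\nu$. It equals 1 at $\delta_y$ for $y\in\mathsf Y_0$, and it satisfies (6). The last assertion follows from (4). ∎

**Sufficiency.** Let $X$ be discriminating, and let $T$ be the set of atoms of $\nu$. We construct partitions of $\mathsf Y$ that approximate the information in $X$, while almost any two points share a cell only finitely often.

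*Step 1: atoms are revealed.* For $a\in T$, the measure $B\mapsto\pi(\{a\}\times B)$ on $\mathsf Y\setminus\{a\}$ has a density with respect to $\nu$. If this density were positive on a set $B$ of positive measure, the pair $\{a\},B$ would contradict discrimination. Hence $\mathbb E[\nu_X(\{a\})(1-\nu_X(\{a\}))]=0$. Almost surely, either $\nu_X=\delta_a$ for some $a\in T$, or $\nu_X(T)=0$.

*Step 2: types.* We proceed recursively. Suppose that $G_1,\dots,G_{n-1}\subset(\mathsf Y\setminus T)^2$ have been defined and are $\pi$-null finite unions of Borel rectangles. Choose a finite Borel partition $\mathcal P_n$ of $\mathsf Y\setminus T$ such that:

- each earlier $G_m$ is a union of products of its cells;
- all cells outside a union $E_n$ of cells, with $\nu(E_n)<2^{-n}$, have diameter less than $2^{-n}$.

Let $p(\rho)=(\rho(P))_{P\in\mathcal P_n}$. Split the probability simplex into finitely many Borel sets $S$, called *types*, of $\ell^1$-diameter less than $2^{-n}$, on each of which the set $I_S$ of nonzero coordinates is constant. Put

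$$w_S=\mathbb P\big(\nu_X(T)=0,\ p(\nu_X)\in S\big).$$

Discard the types with $w_S=0$. Let $p_S$ be the conditional mean of $p(\nu_X)$ on this event. Then $p_S$ has support $I_S$, we have $\sum_Sw_Sp_S(P)=\nu(P)$, and

$$\pi(P\times P')>0\quad\text{for all }P,P'\in I_S.\tag{7}$$

Since $\nu$ is atomless off $T$, we can split each $P$, up to a null set, into sets $P_S$ with $\nu(P_S)=w_Sp_S(P)$.

*Step 3: blocks.* A *block of type $S$* is a set $Q=\bigcup_{P\in I_S}Q_P$ of positive measure such that

$$Q_P\subset P_S,\qquad\nu(Q_P)=\nu(Q)\,p_S(P),\qquad\pi(Q_P\times Q_{P'})=0\quad(P\ne P').$$

Given subsets of positive measure of the sets $P_S$, $P\in I_S$, we can find a block inside their union. Indeed, apply discrimination successively to the finitely many pairs, and then trim the sets to the required proportions.

After disjoint blocks are removed, the measures of the remainders are still proportional to $p_S$. A maximal disjoint family of blocks is therefore countable and exhausts $\bigcup_PP_S$ up to a null set.

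Let $\mathcal Q_n$ consist of these blocks, for all types, and the singletons of $T$. Let $X_n$ be the member of $\mathcal Q_n$ that contains $Y$. The blocks of type $S$ have total mass $w_S$, and $p(\nu(\cdot\mid Q))=p_S$ for each of them. We can thus couple $\Lambda_X$ and $\Lambda_{X_n}$ by matching atoms and types. By (F7), the expected $W$-distance is at most $3\cdot2^{-n}$. Hence $\Lambda_{X_n}\to\Lambda_X$.

Choose a finite family $\mathcal Q_n'\subset\mathcal Q_n$ and compact sets $K_{n,Q}\subset Q$, for $Q\in\mathcal Q_n'$, whose union $K_n$ has measure greater than $1-2^{-n}$. Choose pairwise disjoint open sets $O_{n,Q}\supset K_{n,Q}$. Finally, let

$$G_n=\bigcup_{\text{blocks }Q\in\mathcal Q'_n}\ \bigcup_{P\ne P'}Q_P\times Q_{P'}.$$

This set is $\pi$-null, which completes the recursion. By (7), it lies in products of cells of positive $\pi$-measure, whereas each earlier $G_m$ is a union of $\pi$-null products of cells. Thus the sets $G_n$ are pairwise disjoint.

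*Step 4: the separation measurement.* Define the convex lower semicontinuous function

$$h(\rho)=\sup_n\,(1-2^{-n})\max_{Q\in\mathcal Q_n'}\rho(O_{n,Q}).$$

The set $\mathsf Y_0=\liminf_n(K_n\setminus E_n)$ has full measure, and $h(\delta_y)=1$ on it.

Take distinct $y,y'\in\mathsf Y_0$. For all large $n$, both lie in $K_n\setminus E_n$ and $d(y,y')>2^{-n}$. If they also lie in the same $O_{n,Q}$, then they belong to $Q$ and to different cells of $\mathcal P_n$, so $(y,y')\in G_n$. This can happen for at most one such $n$. Hence $h(\frac12\delta_y+\frac12\delta_{y'})<1$.

Finally,

$$\mathbb E\,h(\nu_{X_n})\ge(1-2^{-n})\,\nu(K_n)\to1.$$

Lemma A.1 concludes the proof. ∎

### A.5 Proof of Theorem 2.9, item 2

**Necessity.** Let $\Lambda_{X_n}\to\Lambda_X$ and $\tau(Y,X_n)\to\mathbb M$. Suppose that $X$ and $Y$ are independent conditionally on $\{Y\in K\}$, where $\nu(K)>0$. With $\nu_K=\nu(\cdot\mid K)$, this means that

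$$\nu_X(g)=\nu_X(K)\,\nu_K(g)\quad\text{a.s., for every bounded Borel }g\text{ vanishing off }K.\tag{8}$$

Let $\mathscr E_K$ be the compact metrizable space of laws with barycentre $\nu_K$. On it, define the lower semicontinuous function

$$\Psi(\Gamma)=\Phi\Big(\nu(K)\,\Gamma+\int_{K^c}\delta_{\delta_y}\,\nu(dy)\Big).$$

We claim that the open set $\{\Psi>\mathbb M-\varepsilon\}$ is dense for each $\varepsilon>0$. By quantization, it suffices to approximate the element $\Gamma$ given by a finite-valued predictor $Z$ of a response with law $\nu_K$. Write $q_z(y)=\mathbb P(Z=z\mid Y=y)$ on $K$, and $q_z=0$ elsewhere.

On $\{Y\in K\}$, draw $Z$ independently of $X_n$ given $Y$, and set $X_n'=(X_n,Z)$. On $\{Y\notin K\}$, set $X_n'=(X_n,Y)$. The two cases are recorded in disjoint spaces. Then $\tau(Y,X_n')=\Psi(\Gamma_n)$, where $\Gamma_n$ is the law of $\nu_{X_n'}$ given $Y\in K$. By monotonicity, $\Psi(\Gamma_n)\to\mathbb M$.

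For bounded continuous $f$ and a value $z$ of positive probability, let $m_z=\nu_K(fq_z)/\nu_K(q_z)$. Bayes' formula, (F2) and (8) give

$$\mathbb E\big[|\nu_{X_n'}(f)-m_z|;\ Y\in K,\ Z=z\big]=\mathbb E\big|\nu_{X_n}((f-m_z)q_z)\big|\longrightarrow\mathbb E\big|\nu_X((f-m_z)q_z)\big|=0.$$

Thus $\Gamma_n\to\Gamma$, which proves the claim.

By Baire's theorem, $\{\Psi=\mathbb M\}$ is dense in $\mathscr E_K$. By max-functionality, it is a single point. But $\mathscr E_K$ has more than one point, because $\nu_K$ is not a Dirac mass. This is a contradiction.

**Sufficiency.** We use the purification theorem of Dvoretzky et al. (1951). Let $m_1,\dots,m_k$ be finite atomless measures on a standard Borel space, and let $q_1,\dots,q_l\ge0$ be measurable with sum 1. Then there is a measurable partition $(H_i)$ with $m_j(H_i)=\int q_i\,dm_j$ for all $i,j$.

Let $\mu_y$ be the conditional law of $X$ given $Y=y$. The random measure $\mu_Y$ has an atomless law. Indeed, an atom $\mu$ would give a set $K=\{y:\mu_y=\mu\}$ on which $X$ and $Y$ are independent.

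*Step 1: the approximating predictors.* Take quantizations $X^{(n)}$ of $X$ and $J_n$ of $Y$. Choose the latter so that all cells outside a set of measure less than $2^{-n}$ have diameter less than $2^{-n}$. Label the values of $J_n$ by a cyclic group. Let $U_n$ be uniform on this group and independent of $(Y,X)$.

The conditional law of $(X^{(n)},U_n)$ given $Y$ is a function of $\mu_Y$. Apply purification to the atomless measures $\mathbb P(J_n=j,\ \mu_Y\in\cdot\,)$. We obtain functions $C_n,D_n$ of $\mu_Y$ such that

$$(J_n,C_n,D_n)\sim(J_n,X^{(n)},U_n).\tag{9}$$

Define $Z_n=(C_n,J_n+D_n)$, a finite-valued function of $Y$. The sum $J_n+U_n$ is independent of $(J_n,X^{(n)})$. By (9), the conditional laws of $J_n$ given $Z_n$ and given $X^{(n)}$ therefore have the same distribution. By (F7), $\Lambda_{Z_n}$ and $\Lambda_{X^{(n)}}$ can be coupled at expected distance at most $2\cdot2^{-n}$. Hence $\Lambda_{Z_n}\to\Lambda_X$.

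*Step 2: any subsequence determines $Y$.* For a predictor $V$, put

$$e_n(V)=\inf_g\mathbb P(Z_n\ne g(V))=1-\mathbb E\max_z\mathbb P(Z_n=z\mid V).$$

Suppose that $e_n(V)\to0$ along a subsequence. Let $C$ be a cell of one of the quantizations of $X$, and regard $C_n$ as a cell of the $n$th one. For any function $f$ of $J_l$ and all large $n$, (9) gives

$$\mathbb E\big[f\,\mathbf 1_{\{C_n\subset C\}}\big]=\mathbb E\big[f\,\mu_Y(C)\big].$$

Such functions $f$ are dense in $L^2(\sigma(Y))$. Thus $\mathbf 1_{\{C_n\subset C\}}\to\mu_Y(C)$ weakly in $L^2$.

Along the subsequence, the distance of these indicators from $L^2(\sigma(V))$ tends to zero. That subspace is weakly closed, so $\mu_Y(C)$ is a.s. a function of $V$. The same then holds for $\mu_Y$, and hence for every $D_n$.

Subtracting $D_n$ from the second coordinate of $Z_n$, we recover $J_n$ from $V$ with error probability tending to zero along the subsequence. The partitions are nested, so each $J_l$ is a.s. a function of $V$. Therefore so is $Y$.

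*Step 3: the measure.* Set

$$\tau_0(Y,V)=\sup_n\,(1-2^{-n})(1-e_n(V)).$$

Each $1-e_n$ is monotone. It is also lower semicontinuous. To see this, approximate the indicators of $\{Z_n=z\}$ in $L^1(\nu)$ by bounded continuous functions. This approximates $1-e_n$, uniformly in $V$, by a constant plus a convex expected separation, to which (F4) applies. Hence $\tau_0$ is monotone and lower semicontinuous.

By Step 2, $\tau_0(Y,V)=1$ exactly when $Y$ is a function of $V$. In particular, its value $b$ at a constant predictor is less than 1. Then

$$\tau(Y,V)=\max\Big\{\frac{\tau_0(Y,V)-b}{1-b},\ \tfrac12\mathbb E\,W(\nu_V,\nu)\Big\}$$

is a measure of association with properties (i)–(iv) and $\mathbb M=1$. Since $e_n(Z_n)=0$, we have $\tau(Y,Z_n)\to1$. ∎

### A.6 Remaining proofs

*Proof of Corollary 2.10.* **Item 1.** By Theorem 2.9, every limit point is $\Lambda_X$ for a discriminating $X$. Let $\mu$ be the law of $X$. Let $f(x,y)$ be the density of the absolutely continuous part of $\mathbb P_{XY}$ with respect to $\mu\otimes\nu$, and suppose that it is nonzero.

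Put $F_y=\{x:f(x,y)>0\}$. The measure algebra of $\mu$ is separable. Hence there is a set $H$ with $\mu(H)>0$ for which

$$K=\{y:\mu(F_y\triangle H)<\mu(H)/2\}$$

has positive measure. For $y,y'\in K$, we have $\mu(F_y\cap F_{y'})>0$. Thus $\pi_X$ dominates the measure with density $\int f(x,y)f(x,y')\,\mu(dx)$ with respect to $\nu\otimes\nu$, and this density is positive on $K^2$. Splitting $K$ into two sets of positive measure contradicts discrimination. So $\nu_X\perp\nu$ a.s.

Total variation and relative entropy with respect to $\nu$ are nonnegative and lower semicontinuous. On singular measures they equal $1$ and $+\infty$. The two limits follow from (F1) and the portmanteau theorem.

**Item 2.** The quantity $\pi_X(d)$ is continuous in $\Lambda_X$. By (F6), it lies between $R_d$ and $2R_d$. By (F1), stability therefore means that every asymptotically maximal predictor determines $Y$. If $\nu$ is purely atomic, this holds by Theorem 2.9 and Step 1 of Section A.4.

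Otherwise, identify the atomless part of $\nu$, up to null sets, with a multiple of Lebesgue measure on the unit square. Let $X$ reveal $Y$ on the atoms, and only the first coordinate elsewhere. It does not determine $Y$, but it is discriminating. Indeed, if $A$ or $B$ contains an atom, shrink that set to the atom. If neither does, intersect them with two disjoint vertical strips in which they respectively have positive measure. Theorem 2.9 now provides an unstable measure. ∎

*Proof of Proposition 2.11.* **Item 1.** We have

$$\zeta(\rho)=\mathbb E|Y|^2+\int|v|^2\,\rho(dv)-2\max_{V\sim\rho}\mathbb E\langle Y,V\rangle,$$

where the maximum is over couplings. The first two terms do not contribute to $c$. For $\rho=\frac12\delta_y+\frac12\delta_{y'}$, write $V=\frac12(y+y')+\frac12B(y-y')$ with a fair sign $B$. Then

$$c(y,y')=\max_B\mathbb E[B\langle Y,y-y'\rangle]=\min_m\mathbb E|\langle Y,y-y'\rangle-m|.$$

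For $k=1$, we have $c=R_0|y-y'|$ and $\mathbb M=2\operatorname{Var}Y$. Apply (2) and (F6).

**Item 2.** Conditional Jensen's inequality shows that $\tau$ is monotone. By (5) and (F6), it suffices to consider pair predictors with $\mathbb E|Y-Y'|=2R$.

For such a predictor, put $q(t)=\mathbb P(L_t=\frac12)$. The values $1$ and $0$ have probabilities $t-q/2$ and $1-t-q/2$. Hence

$$q\le2\min(t,1-t),\qquad\int_0^1q=2R,\qquad\mathbb E|L_t-L_t'|=2t(1-t)-\tfrac12q(t)^2.$$

It follows that $\tau=1-\frac32\int_0^1q^2$. Under the two constraints, $\int q^2$ is minimized by $q=\min(2t,2(1-t),\lambda)$ with $\lambda-\lambda^2/2=2R$. The minimum is $\lambda^2-\frac23\lambda^3$. It is attained by taking $Y'=1-Y$ when $\min(Y,1-Y)\le\lambda/2$, and $Y'=Y$ otherwise. ∎

## References

Ansari J., & Fuchs S. (2025). An ordering for the strength of functional dependence. arXiv:2511.06498.

Ansari J., Langthaler P. B., Fuchs S., & Trutschnig W. (2026). Quantifying and estimating dependence via sensitivity of conditional distributions. *Bernoulli*. arXiv:2308.06168.

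Ansari J., & Wiesel J. (2026). Dependence measures via adapted optimal transport: Stability and rates of convergence. arXiv:2606.07354.

Bellini F., Koch-Medina P., Munari C., & Svindland G. (2021). Law-invariant functionals on general spaces of random variables. *SIAM Journal on Financial Mathematics*, 12, 318–341.

Borgonovo E., Figalli A., Ghosal P., Plischke E., & Savaré G. (2025). Convexity and measures of statistical association. *Journal of the Royal Statistical Society Series B*. doi:10.1093/jrsssb/qkaf018.

Bücher A., & Dette H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. Preprint.

Chatterjee S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association*, 116, 2009–2022.

Cheng X., & Kim Y. (2026). On the monotonicity of information measures. arXiv:2404.15158, version of November 2026.

Dvoretzky A., Wald A., & Wolfowitz J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 59–74.

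Hellman M. E., & Raviv J. (1970). Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16, 368–372.

Kellerer H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 399–432.

Kolotilin A., Corrao R., & Wolitzky A. (2025). Persuasion and matching: Optimal productive transport. *Journal of Political Economy*. arXiv:2311.02889.

Mao T., & Wang R. (2020). Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics*, 11, 169–200.

Rényi A. (1959). On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10, 441–451.

Siburg K. F. (2026). Dependence measures as spectral risk measures. arXiv:2611.20028.

Strassen V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423–439.

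Wiesel J. C. W. (2022). Measuring association with Wasserstein distances. *Bernoulli*, 28, 2816–2832.
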